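# Undetectable changes of the innovation distribution in nonparametric autoregression – the role of Carleman's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a change of the innovation distribution in a heteroscedastic autoregression of order one can be detected uniformly over all bounded autoregression and log-scale functions. The innovation densities have a bounded derivative, are bounded below on a fixed interval and obey prescribed moment bounds that admit the normal law. We show that uniformly consistent tests exist if and only if these bounds satisfy Carleman's condition. If it fails, we construct a fixed change for which no test beats guessing in the worst case, at any sample size. Under an additional Lipschitz bound $q_n$, uniform consistency is then possible if and only if $q_n=o(n^2)$. Without such a bound we find the minimax separation in Kolmogorov distance up to a factor $(\log\log n)^2$. For exponential tails its exact order is $(\log\log n)^{-2}$. In the homoscedastic model the order is $(\log\log n/\log n)^2$ for all these moment classes.

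Running title: Undetectable changes in nonparametric autoregression

## 1 Introduction

Suppose that a time series follows the model $X_j=m(X_{j-1})+\sigma(X_{j-1})\varepsilon_j$ with unknown functions $m$ and $\sigma$, and that the law of the innovations may change from $F$ to $\tilde F$. Selk & Neumeyer (2013) proposed a Kolmogorov–Smirnov test based on kernel residuals and proved that it is consistent against fixed alternatives. They require finitely many moments and four derivatives of $m$ and $\sigma$, bounded by a power of $\log n$ on growing intervals. They obtain parallel results for the homoscedastic model.

Since $m$ and $\sigma$ do not change, one may hope to dispense with estimating them, and so to obtain consistency uniformly in these functions. We determine how far this is possible, for any test.

Related residual procedures are due to Neumeyer & Van Keilegom (2009) for regression errors and to Mohr & Neumeyer (2020, 2021) for changes in the mean and the volatility. They also rest on smoothness. The use of a rough random mean function to imitate noise is familiar from lower bounds for variance problems; see Wang, Brown, Cai & Levine (2008) and Kotekal & Kundu (2025).

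Here this device leads to the question whether $Z+S\varepsilon$ determines the law of $\varepsilon$ when $(Z,\log S)$ is bounded, independent of $\varepsilon$ and has a known law. For additive noise alone the answer is yes. The same holds for multiplicative noise alone; see Belomestny & Goldenshluger (2020) for that deconvolution problem. Closest to our upper bounds are Meister (2007) and Gassiat, Le Corff & Lehéricy (2022), who obtain powers of $\log\log n/\log n$ in additive deconvolution by analytic continuation. Garncarek (2013) proved that compactly supported measures on supersolvable groups, such as the affine group, have no zero divisors under convolution.

We show that an arbitrarily small random shift and an arbitrarily small random rescaling can together erase the difference between two smooth laws with moments of all orders. Within the moment classes defined below this happens exactly when Carleman's condition fails. Indeterminacy of the moment problem does not by itself give such an example, since it yields only equal moments of the transformed variables. The partial sums of Carleman's series also govern the size of the smallest detectable change. We are not aware of earlier minimax results for this testing problem.

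Section 2 introduces the model and the risk. Section 3 contains the example and the rates. Section 4 gives the critical Lipschitz constant, and section 5 treats the homoscedastic and the pure scale model. Section 6 concludes. The proofs are in the appendix.

## 2 Model, hypotheses and minimax risk

We observe $X_0,\dots,X_n$ from the following model.

**(AR)** $X_j=m(X_{j-1})+\sigma(X_{j-1})\varepsilon_j$, where $X_0,\varepsilon_1,\dots,\varepsilon_n$ are independent. For a fixed $\theta_0\in(0,1)$ we have $\varepsilon_j\sim F$ for $j\le\lfloor n\theta_0\rfloor$ and $\varepsilon_j\sim\tilde F$ afterwards. The variable $X_0$ has the stationary law belonging to $F$.

The hypotheses are
$$H_0:\ F=\tilde F,\qquad\qquad H_1(\rho):\ \|F-\tilde F\|_\infty\ge\rho .$$
The following assumptions hold throughout.

**(B)** The pair $(m,\sigma)$ is Borel measurable with values in $K=[-a,a]\times[e^{-\tau},e^{\tau}]$, where $a,\tau\in[0,1]$ are fixed.

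**(R)** A sequence $1=r_1\le r_2\le\dots$ with $r_k\ge\sqrt k$ is given. We write
$$M_0=1,\qquad M_k=r_1\cdots r_k,\qquad \Sigma(x)=\sum_{1\le k\le x}\frac1{r_k}.$$

**(D)** $F$ and $\tilde F$ belong to the class $\mathcal F$ of distributions with mean zero, variance one and a continuously differentiable density $f$ such that
$$\|f'\|_\infty\le L,\qquad \inf_{|t|\le6}f(t)\ge\frac1L,\qquad \int|t|^kf(t)\,dt\le L^kM_k\quad(k\ge1).$$
Here $L$ is fixed and exceeds the absolute constant $L_0$ of Lemma B.2.

Carleman's condition is $\Sigma(\infty)=\infty$. The choice $r_k=k^{1/\kappa}$, $0<\kappa\le2$, corresponds to tail bounds of the form $\exp(-c|t|^\kappa)$. It satisfies Carleman's condition if and only if $\kappa\ge1$.

All transition densities are at least $1/(eL)$ on $[-1,1]$. By Doeblin's theorem each transition kernel $P$ has a unique stationary law $\Pi$, and
$$\sup_{x,A}|P^l(x,A)-\Pi(A)|\le\beta^l,\qquad \beta=1-\frac2{eL}.\tag{2.1}$$

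The minimax risk is
$$R_n(\rho)=\inf_\psi\Big\{\sup_{H_0}E[\psi]+\sup_{H_1(\rho)}E[1-\psi]\Big\}.$$
The infimum runs over all randomized tests and the suprema over all $m,\sigma,F,\tilde F$ allowed above, with $\sup\emptyset=0$. The minimax separation is $\rho_n=\inf\{\rho>0:R_n(\rho)\le1/2\}$.

We write $R_n(F,\tilde F)$ for the risk of testing "$F$ throughout" against "a change from $F$ to $\tilde F$" when only $m$ and $\sigma$ are unknown. If $m$ and $\sigma$ must also have Lipschitz constant at most $q$, the risks are denoted by $R_n(\rho;q)$ and $R_n(F,\tilde F;q)$.

The upper bounds in sections 3 and 5 use the classical statistic built from the observations themselves (compare Inoue (2001)),
$$T_n=\frac1{\sqrt n}\max_{k\le n}\sup_{t\in\mathbb R}\Big|\sum_{j=1}^kI\{X_j\le t\}-\frac kn\sum_{j=1}^nI\{X_j\le t\}\Big|,\qquad \psi_n^*=I\{T_n>\log n\}.$$
This test requires no knowledge of $a,\tau,L,\theta_0$ or $(r_k)$. The letters $c,C$ denote positive constants that may depend on these quantities and may change from line to line.

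## 3 Results without smoothness assumptions

We begin with the example.

**Theorem 3.1** *Let $a,\tau>0$ and $\Sigma(\infty)<\infty$. Then there are $F\ne\tilde F$ in $\mathcal F$ and a random vector $(Z,S)$ in $K$ such that*
$$Z+S\varepsilon\ \overset{d}{=}\ Z+S\tilde\varepsilon$$
*for $\varepsilon\sim F$ and $\tilde\varepsilon\sim\tilde F$ independent of $(Z,S)$. The two densities are positive and have bounded derivatives of all orders. Moreover*
$$R_n(F,\tilde F)=1\qquad\text{for every }n.$$

**Remark 3.2** The risk $R_n(F,\tilde F)$ is unchanged if $m$ and $\sigma$ are restricted to functions with bounded derivatives of all orders. For each such pair the example satisfies the assumptions of the consistency theorem of Selk & Neumeyer (2013, section 4). Both facts are verified in appendix A. Thus their test is consistent in each of these models, but no test has nontrivial power in all of them at once, even if $F$, $\tilde F$ and $\theta_0$ are known. ∎

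**Remark 3.3** The difference of the two densities is obtained from a solution of
$$Q''(x)+Q(x)+\int Q(e^tx)\,\mu(dt)=0\tag{3.1}$$
with a positive measure $\mu$ on $(0,\tau]$. This equation is of pantograph type; see Bogachev, Derfel & Molchanov (2015) for the link between such equations and random affine maps. For $\mu=0$ it is solved by $\sin x$, which a bounded random shift can cancel but which is not integrable. The rescaling term acts as a damping. The mass of $\mu$ that we need for a given decay is controlled by Carleman's series. ∎

A truncated form of the construction gives a lower bound for every moment class.

**Theorem 3.4** *Let $a,\tau>0$. There are constants $c,C$ such that the following holds.*

*(i) $R_n\big(c\,\Sigma(\log n)^{-2}\big)\to1$.*

*(ii) The error probabilities of $\psi_n^*$ tend to zero uniformly over $H_0$ and over $H_1\big(C\,\Sigma(\log n/\log\log n)^{-2}\big)$.*

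*In particular, for large $n$,*
$$c\,\Big(\sum_{k\le\log n}\frac1{r_k}\Big)^{-2}\ \le\ \rho_n\ \le\ C\,\Big(\sum_{k\le\log n/\log\log n}\frac1{r_k}\Big)^{-2}.$$

**Corollary 3.5** *For $a,\tau>0$ the following are equivalent.*

*(a) Carleman's condition holds.*

*(b) $R_n(\rho)\to0$ for every $\rho>0$.*

*(c) For every random vector $(Z,S)$ in $K$ independent of $\varepsilon\sim F$, the law of $Z+S\varepsilon$ determines $F$ within $\mathcal F$.*

**Remark 3.6** Since $(r_k)$ is nondecreasing,
$$\Sigma(lk)\le l\,\Sigma(k)\qquad(k,l\in\mathbb N).\tag{3.2}$$
Hence the two bounds on $\rho_n$ differ at most by a factor of order $(\log\log n)^2$. Some examples follow.

| $r_k$ | order of $\rho_n$ |
|---|---|
| $k^{1/\kappa}$ with $\kappa<1$, or $k\log^2(ek)$ | $1$ |
| $k\log(ek)$ | $(\log\log\log n)^{-2}$ |
| $k$ (exponential tails) | $(\log\log n)^{-2}$ |
| $k^{1/\kappa}$ with $1<\kappa\le2$ | between $(1/\log n)^{2-2/\kappa}$ and $(\log\log n/\log n)^{2-2/\kappa}$ |

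∎

## 4 Results under a Lipschitz bound

If Carleman's condition fails, some quantitative restriction on $m$ and $\sigma$ is unavoidable. The next theorem gives the exact requirement on the first derivative.

**Theorem 4.1** *Let $(q_n)$ be a positive sequence.*

*(i) If $q_n=o(n^2)$, then $R_n(\rho;q_n)\to0$ for every $\rho>0$.*

*(ii) Let $a,\tau>0$ and $\Sigma(\infty)<\infty$, and let $F,\tilde F$ be the pair constructed for Theorem 3.1. Then $R_n(F,\tilde F;q_n)\to0$ only if $q_n=o(n^2)$. If $q_n/n^2\to\infty$, then $R_n(F,\tilde F;q_n)\to1$.*

**Remark 4.2** The proof of (i) uses no moments beyond the second. For the existence of a uniformly consistent test in our setting, logarithmic bounds on four derivatives can therefore be replaced by a bound $o(n^2)$ on one derivative. By (ii), the finiteness of all moments does not allow this to be relaxed. ∎

## 5 The homoscedastic AR-model and the pure scale model

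Neither $m$ nor $\sigma$ can conceal a fixed change on its own.

**Theorem 5.1** *Let $(r_k)$ be any sequence satisfying (R).*

*(i) In the homoscedastic model $\tau=0<a$ we have, for large $n$,*
$$c\Big(\frac{\log\log n}{\log n}\Big)^2\le\rho_n\le C\Big(\frac{\log\log n}{\log n}\Big)^2 .$$

*(ii) In the pure scale model $a=0$ we have $\rho_n\to0$.*

*Both upper bounds are attained by $\psi_n^*$.*

## 6 Concluding remarks and outlook

For fixed smooth $m$ and $\sigma$ the homoscedastic and the heteroscedastic model have parallel theories. Uniformly in bounded $m$ and $\log\sigma$ they differ sharply. In the first the rate is the same for all our moment classes. In the second, the tails decide whether a change can be detected at all.

We have not closed the gap in the last row of the table. Our upper bounds assume bounded $m$ and $\log\sigma$, and they do not concern the residual test itself. Whether that test is uniformly consistent under Carleman's condition remains open.

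## A Proofs: main results

For a law $G$ of a vector $(Z,S)$ with $S>0$ and for $g\in L^1$ put
$$(G\star g)(x)=E\big[S^{-1}g\big((x-Z)/S\big)\big].$$
Then $\|G\star g\|_1\le\|g\|_1$, and $G\star f$ is the density of $Z+S\varepsilon$. We write
$$\delta(F,\tilde F)=\inf_{G\text{ on }K}\|G\star(f-\tilde f)\|_1,\qquad \gamma(u)=\int e^{iut}(f-\tilde f)(t)\,dt .$$
The standard normal density is $\varphi$. Note that $\|f\|_\infty\le\sqrt L$ on $\mathcal F$. Lemmata B.1–B.7 are stated and proved in appendix B.

### A.1 Proofs for section 3

**Proof of Theorem 3.1.** Take $Q$ from Lemma B.3 with $N=\infty$ and
$$U=\max(200,6/a)\,\Sigma(N).\tag{A.1}$$
Let $G$ be the image of the law $G_0$ of Lemma B.4 under $(z,s)\mapsto(z/U,s)$. It is supported in $K$. The function $g(x)=U^{-1}Q''(Ux)$ satisfies $G\star g=0$.

By (B.1) and integration by parts, $g$ meets the conditions of Lemma B.2. We obtain $F,\tilde F\in\mathcal F$ with $f-\tilde f=c_0g$ and the stated regularity, and
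$$F(0)-\tilde F(0)=c_0U^{-2}Q'(0)\ge c_0U^{-2}.\tag{A.2}$$
Since $G\star f=G\star\tilde f$, Lemma B.1(i) gives $R_n(F,\tilde F)=1$. □

**Proof of Remark 3.2.** Mollifications of $(m,\sigma)$ take values in the convex set $K$, have bounded derivatives and converge almost everywhere. Start the chain at time $-b$ from a fixed density. By Scheffé's lemma the laws of the paths converge in total variation. Letting $b\to\infty$ and using (2.1) gives the same for the stationary start. Hence the suprema in the risk do not change.

In the example $tf(t)$ and $t\tilde f(t)$ are bounded and all moments are finite. The process is exponentially mixing by the minorization preceding (2.1). Its bivariate densities are bounded. Its marginal densities have uniformly bounded derivatives of each order and exceed $c\exp(-Cx^2)$, by the normal component in Lemma B.2. Thus the model assumptions in section 4 of Selk & Neumeyer (2013) hold with $I_n=[-\sqrt{\log\log n},\sqrt{\log\log n}]$. □

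**Proof of Theorem 3.4(i).** Let $N=\lceil2\log n\rceil$, and define $U$ by (A.1) and $Q$, $G$ as before. Fix an even smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$x_N=eUr_N,\qquad Q_N(x)=\chi(x/x_N)Q(x),\qquad g(x)=U^{-1}Q_N''(Ux).$$
For $j\le3$ and all $k\ge0$ we have
$$|x|^k|Q_N^{(j)}(x)|\le C(6U)^kM_k(1+|x|)^{-4}.$$
For $k\le N$ this follows from (B.1). For $k>N$ use the case $k=N$ and the bound $|x|\le6Ur_N$ on the support of $Q_N$. So Lemma B.2 applies with constants independent of $n$. The resulting pair satisfies (A.2), and by (3.2) its Kolmogorov distance is at least $c\,\Sigma(\log n)^{-2}$.

Since $G_0\star Q''=0$, the bound (B.1) with $k=N$ yields
$$\|G\star g\|_1\le\|(Q-Q_N)''\|_1\le C\sum_{j=0}^2\int_{|x|\ge x_N}|Q^{(j)}|\le C\,\frac{U^NM_N}{x_N^N}\le Ce^{-N}\le\frac C{n^2}.$$
Now apply Lemma B.1(i). □

**Proof of Theorem 3.4(ii).** By Lemma B.5 it suffices to show that, for large $n$ and all $F,\tilde F\in\mathcal F$,
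$$\delta(F,\tilde F)<n^{-1/10}\quad\Longrightarrow\quad\|F-\tilde F\|_\infty\le C\,\Sigma(\log n/\log\log n)^{-2}.\tag{A.3}$$

Let $N=\lfloor\log n/(40\log\log n)\rfloor$, and let $J$ be the largest integer with $2J\le N$ and $r_{2J}\le N$. For large $n$ we have $J\ge1$. Since $r_k>N$ for $2J+2\le k\le N$,
$$\Sigma(N)\le\Sigma(2J)+2\le4\Sigma(J).\tag{A.4}$$

Put $g=f-\tilde f$ and choose $G$ with $\|G\star g\|_1<n^{-1/10}$. Let $\alpha_k$ and $\nu_k$ be the $k$th moments of $g$ and $G\star g$. For $k\le J$ and either innovation law, $E|Z+S\varepsilon|^{2k}\le(1+eLN)^{2k}$. By the Cauchy–Schwarz inequality,
$$\nu:=\max_{k\le J}|\nu_k|\le n^{-1/20}(CN)^J .$$

We have $\nu_k=\sum_{j\le k}\binom kjE[S^jZ^{k-j}]\alpha_j$ and $|Z|\le1$. Hence $b_k=E[S^k]|\alpha_k|/k!$ satisfies
$$b_k\le\nu+\sum_{j<k}\frac{b_j}{(k-j)!}\qquad(k\le J).$$
As $e^{1/3}-1\le1/2$, induction gives $b_k\le2\nu3^k$. For $k\le J$ and large $n$ it follows that
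$$|\gamma^{(k)}(0)|=|\alpha_k|\le2\nu(3e)^kk!\le n^{-1/20}(CN)^N\le e^{-J},$$
because $(eCN)^N\le(\log n)^N\le n^{1/40}$.

Apply Lemma B.7 with $l=\lfloor\Sigma(J)/2\rfloor$, and put $U=\Sigma(J)/(2eL)$. Since $\Sigma(l)\le l$, we obtain $|\gamma|\le2e^{-l}\le CU^{-6}$ on $[-U,U]$. Lemma B.6 gives $\|F-\tilde F\|_\infty\le C\,\Sigma(J)^{-2}$. Together with (A.4) and (3.2) this proves (A.3). □

**Proof of Corollary 3.5.** Under (a), Theorem 3.4(ii) gives (b), and (A.3) with $n\to\infty$ gives (c). If (a) fails, Theorem 3.1 contradicts both (b) and (c). □

### A.2 Proofs for sections 4 and 5

**Proof of Theorem 4.1.** (i) We use an $\ell_2$ two-sample statistic of the kind known from closeness testing; see Chan, Diakonikolas, Valiant & Valiant (2014). In this proof constants may depend on $\rho$.

Choose integers $k=k_n$ with $(1+q_n)/k\to0$ and $k/n^2\to0$. Divide $[-1,1]$ into $k$ equal intervals $I_i$. The laws of $z+s\varepsilon$ with $(z,s)\in K$ and $F\in\mathcal F$ are tight and have uniformly bounded densities. So finitely many points $t_l$ divide $\mathbb R$ into intervals $A_l$ that have probability at most $\rho/4$ under each of these laws.

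Let $p_{il}$ and $\tilde p_{il}$ be the probabilities of $(X_{j-1},X_j)\in I_i\times A_l$ in the two stationary regimes, and let $\Delta=p-\tilde p$. Then $p_{il}\le C/k$ and $p_{i\cdot}=\sum_lp_{il}\ge c/k$, and likewise for $\tilde p$.

Assume $H_1(\rho)$ and fix $x\in I_i$. The two transition distribution functions at $x$ differ by at least $3\rho/4$ at some $t_l$. Their values at $t_l$ vary by $O(q_n/k)=o(1)$ as $x$ runs through $I_i$. For large $n$ therefore
$$2\sum_l|\Delta_{il}|\ge p_{i\cdot}\sum_l\Big|\frac{p_{il}}{p_{i\cdot}}-\frac{\tilde p_{il}}{\tilde p_{i\cdot}}\Big|\ge\frac{c\rho}{k}$$
for every $i$. So the Euclidean norm satisfies $|\Delta|^2\ge c_1/k$ for some $c_1>0$.

Let $b=\lfloor n\min(\theta_0,1-\theta_0)/5\rfloor$. Let $\hat p_1,\dots,\hat p_4$ be the vectors of relative cell frequencies over the time blocks $(0,b]$, $(2b,3b]$, $(n-3b,n-2b]$ and $(n-b,n]$. We reject if
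$$D=\langle\hat p_1-\hat p_3,\ \hat p_2-\hat p_4\rangle>\frac{c_1}{2k}.$$

By (2.1) we may replace the blocks by independent stationary stretches, at a cost of at most $3\beta^b$ in total variation. Let $v_j$ be the value at $(X_{j-1},X_j)$ of a function that equals $v_{il}$ on $I_i\times A_l$ and zero elsewhere. The covariance inequality for $\phi$-mixing sequences (Doukhan (1994), section 1.2.2) gives
$$|\mathrm{Cov}(v_j,v_{j+d})|\le2\beta^{(d-1)/2}E[v_j^2]\le C\beta^{d/2}|v|^2/k .$$
Thus the covariance matrix $\Gamma$ of $\hat p_1-\hat p_3$ has operator norm at most $C/(nk)$. Its dimension is $O(k)$. Consequently $E[D]=|\Delta|^2$ and
$$\mathrm{Var}(D)=2\Delta^\top\Gamma\Delta+\mathrm{tr}(\Gamma^2)\le\frac{C|\Delta|^2}{nk}+\frac C{n^2k}.$$
By Chebyshev's inequality both error probabilities are $O(1/n+k/n^2)=o(1)$.

(ii) By Lemma B.4, the law $G$ in the proof of Theorem 3.1 satisfies the assumption of Lemma B.1(ii). The lower bound given there stays away from zero along any subsequence with $q_n\ge cn^2$. It tends to one if $q_n/n^2\to\infty$. □

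**Proof of Theorem 5.1.** (i) For the upper bound we use the minimum modulus theorem (Levin (1964), Chapter I, Theorem 11). It states that if $\Phi$ is holomorphic on $|z|\le2eU$, $\Phi(0)=1$ and $0<\eta\le3e/2$, then
$$\log|\Phi(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|\le2eU}|\Phi(w)|$$
for $|z|\le U$ outside discs whose radii sum to at most $4\eta U$.

Suppose that $\|G\star(f-\tilde f)\|_1<n^{-1/10}$. Then $\Phi(z)=E[e^{izZ}]$ satisfies $|\Phi(z)|\le e^{|z|}$, and $|\Phi\gamma|\le n^{-1/10}$ on $\mathbb R$. Take $\eta=U^{-7}$ and $U=c\log n/\log\log n$ with $c$ small. On $[-U,U]$, outside a set of measure at most $8U^{-6}$, we get
$$|\gamma|\le n^{-1/10}e^{CU\log U}\le n^{-1/20}.$$
Since $|\gamma'|\le2$, we have $|\gamma|\le CU^{-6}$ on all of $[-U,U]$. Lemmata B.6 and B.5 give the upper bound.

For the lower bound let $U$ be large and $g(x)=U^{-3}(\sin(Ux)\varphi(x))''$. Lemma B.2 applies with constants independent of $U$, since $|x|^ke^{-x^2/4}\le2^{k/2}\sqrt{k!}\le 2^{k/2}M_k$. It gives a pair with $F(0)-\tilde F(0)=c_0\varphi(0)U^{-2}$.

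Let $s=\pi/(2U)$, and let $Z$ be the sum of $k=\lfloor a/s\rfloor$ independent variables uniform on $\{-s,s\}$. Convolution with one summand maps $e^{iUx}h(x)$ to
$$e^{iUx}\,\tfrac i2\big(h(x+s)-h(x-s)\big).$$
After $k$ steps the $L^1$ norm is therefore at most $s^k\|h^{(k)}\|_1$. Now $g$ is the imaginary part of a combination of $e^{iUx}\varphi^{(j)}(x)$, $j\le2$, with bounded coefficients. Also $\|\varphi^{(l)}\|_1\le\sqrt{l!}$, by the Cauchy–Schwarz inequality for Hermite polynomials. Hence the law $G$ of $(Z,1)$ satisfies
$$\|G\star g\|_1\le Cs^k\sqrt{(k+2)!}\le e^{-cU\log U}.$$
For $U=C\log n/\log\log n$ with $C$ large this is at most $n^{-2}$, and Lemma B.1(i) applies.

(ii) By Lemma B.5 it suffices to show that $\delta(F,\tilde F)$ is bounded away from zero on $H_1(\rho)$. Suppose it is not. The densities in $\mathcal F$ are relatively compact in $L^1$ by tightness and the Arzelà–Ascoli theorem, and the laws on $K$ are weakly compact. So there are $g\ne0$ in $L^1$ and a law $G$ with $Z=0$ such that $G\star g=0$. Then
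$$E[S^{iy}]\int_0^\infty x^{iy}g(\pm x)\,dx=0\qquad(y\in\mathbb R).$$
The first factor is entire and equals one at zero, so its zeros are isolated. Uniqueness of the Mellin transform gives $g=0$, a contradiction. □

## B Proofs: auxiliary results

### B.1 Results

**Lemma B.1** *Let $F,\tilde F\in\mathcal F$ and let $G$ be a law on $K$.*

*(i) $R_n(F,\tilde F)\ge1-\frac n2\|G\star(f-\tilde f)\|_1$.*

*(ii) Suppose that $G\star f=G\star\tilde f$ and that $G$ is the image of the uniform law under a Lipschitz map $[0,1]^4\to K$. Then, with $C$ depending also on this map,*
$$R_n(F,\tilde F;q)\ge(1-Cn/q)_+^{2n}-2\beta^n.$$

**Lemma B.2** *There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$. Let $g$ be odd and continuously differentiable with $\int xg(x)\,dx=0$, $\|g'\|_\infty\le B$ and*
$$|x|^k|g(x)|\le B\,6^kM_k(1+|x|)^{-2}\qquad(k\ge0).$$
*Then there are $F,\tilde F\in\mathcal F$ with positive densities and $f-\tilde f=c_0g$, where $c_0>0$ depends only on $B$ and $r_2$. If $g$ has bounded derivatives of all orders, so do $f$ and $\tilde f$.*

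**Lemma B.3** *Let $0<\tau\le1$, $N\in\mathbb N\cup\{\infty\}$ and $200\,\Sigma(N)\le U<\infty$. There are a finite measure $\mu$ on $(0,\tau]$, with a density bounded away from zero, and an odd solution $Q$ of (3.1), with bounded derivatives of all orders, such that $Q'(0)\ge1$ and*
$$|x|^k|Q^{(j)}(x)|\le C\,U^kM_k(1+|x|)^{-4}\tag{B.1}$$
*for all integers $0\le j\le3$ and $0\le k\le N$. The constant $C$ depends only on $\tau$.*

**Lemma B.4** *For $Q$ as in Lemma B.3 there is a law $G_0$ with $G_0\star Q''=0$ that is the image of the uniform law under a Lipschitz map $[0,1]^4\to[-6,6]\times[e^{-\tau},1]$.*

**Lemma B.5** *The error probabilities of $\psi_n^*$ tend to zero uniformly over $H_0$ and over all alternatives with $\delta(F,\tilde F)\ge n^{-1/10}$.*

**Lemma B.6** *Let $F,\tilde F\in\mathcal F$ and $U>0$. If $|\gamma|\le AU^{-6}$ on $[-U,U]$, then $\|F-\tilde F\|_\infty\le(C+\sqrt A)U^{-2}$.*

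**Lemma B.7** *Let $F,\tilde F\in\mathcal F$ and $J\in\mathbb N$, and suppose that $|\gamma^{(k)}(0)|\le e^{-J}$ for $k<J$. Then for every integer $0\le l\le J$,*
$$|\gamma(u)|\le2e^{-l}\qquad\text{whenever}\quad eL|u|\le\Sigma(J)-\Sigma(l).$$

### B.2 Proofs

**Proof of Lemma B.1.** Draw $(m,\sigma)$ at random so that each $(m(x),\sigma(x))$ has law $G$, and values at points with mutual distances above $3d$ are independent. Start the chain at $X_{-b}=0$, with innovation law $F$ up to time zero. By (2.1) this alters each error probability by at most $\beta^b$.

Let $p_0$ and $p_1$ be the densities of $(X_{1-b},\dots,X_n)$ under the two hypotheses, averaged over $(m,\sigma)$. They have the form
$$E\prod_j\frac1{\sigma(x_{j-1})}f_j\Big(\frac{x_j-m(x_{j-1})}{\sigma(x_{j-1})}\Big),\qquad f_j\in\{f,\tilde f\}.$$
Let $A$ be the set on which $0,x_{1-b},\dots,x_n$ have mutual distances above $3d$. On $A$ the expectation factorizes. So there $p_0,p_1$ agree with the product densities $\bar p_0,\bar p_1$ given by $\prod_j(G\star f_j)(x_j)$.

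The sum of the averaged error probabilities of any test is at least
$$\int_A\min(\bar p_0,\bar p_1)\ \ge\ \int_A\bar p_0-\tfrac12\|\bar p_0-\bar p_1\|_1\ \ge\ \big(1-C(n+b)d\big)_+^{n+b}-\tfrac n2\|G\star(f-\tilde f)\|_1 .$$
In the last step we used that $G\star f$ is bounded and that each new point must avoid at most $n+b$ intervals of length $6d$.

For (i) let $(m,\sigma)$ take independent constant values on the intervals $[ld,(l+1)d)$. Let $d\to0$ and then $b\to\infty$.

For (ii) let $\Lambda$ be the trapezoid that equals one on $[0,1]$ and vanishes outside $(-1,2)$. With independent variables $W_l$ uniform on $[0,1]$, put
$$\xi(x)=2\,\mathrm{dist}\Big(\sum_{l\in\mathbb Z}W_l\Lambda(x/d-l),\ \mathbb Z\Big).$$
For each $x$ one coefficient equals one, so $\xi(x)$ is uniform on $[0,1]$. The paths are $(6/d)$-Lipschitz, and points more than $3d$ apart involve disjoint sets of the $W_l$. Insert four independent copies of $\xi$ into the given map, and take $d=C/q$ and $b=n$. □

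**Proof of Lemma B.2.** Let $\bar g(x)=\sup_{|y-x|\le1}|g(y)|$ and $w=2\,\bar g*\varphi$. Then $w$ is even, has bounded derivatives of all orders, and satisfies $w\ge|g|$. We have
$$|x|^k\bar g(x)\le4B\,12^kM_k(1+|x|)^{-2},\qquad\int|x|^k\varphi(x)\,dx\le\sqrt{k!}\le M_k .$$
Hence $\int|x|^kw\le32B\,24^kM_k$ and $\|w'\|_\infty\le8B$. Define
$$f=c_0\big(w+\tfrac g2\big)+(1-p)\varphi_v,\qquad\tilde f=c_0\big(w-\tfrac g2\big)+(1-p)\varphi_v,$$
where $p=c_0\int w$ and $\varphi_v$ is the centered normal density with variance $v=(1-c_0\int x^2w)/(1-p)$.

For small $c_0$ we have $p\le1/2$ and $v\in[1/2,2]$. The moments of $g$ of orders $0,1,2$ vanish, so $f$ and $\tilde f$ are densities with mean zero and variance one. For small $c_0$ their derivatives are bounded by $2$ and their $k$th absolute moments by $24^kM_k$. Both are at least $\varphi_v/2$. □

**Proof of Lemma B.3.** We construct a random variable whose size-biased version is a random rescaling of itself. Relations of this kind were studied by Pakes (1997). The product bound (B.3) below plays the role of the products in Ingham (1934).

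Put $\lambda_1=\dots=\lambda_6=200$ and $\lambda_{6+l}=Ur_l$ for $1\le l\le N$. This sequence is nondecreasing and $\sum_l1/\lambda_l\le7/200<1/28$, so $\lambda_l\ge28l$. Define
$$\mu(dt)=4\,\frac{e^{2t}-1}{t}\sum_le^{-\lambda_lt}\,dt,\qquad0<t\le\tau.$$
The density is bounded away from zero. The mass is at most one, since $(e^{2t}-1)/t\le7$.

For $j\in\mathbb Z$ let $z_j=1+\int e^{-2jt}\mu(dt)$. Then $1\le z_j\le2$ for $j\ge0$, and $z_j\to1$ as $j\to\infty$. Let $Y_0,Y_1,\dots$ be independent with
$$Y_j\sim z_j^{-1}e^{-2jt}(\delta_0+\mu)(dt),\qquad\text{and put}\qquad V=\exp\Big(\sum_{j\ge1}Y_j\Big)\ge1 .$$
For $p\in\mathbb N$ we have $E[e^{2pY_j}]=z_{j-p}/z_j$. Telescoping gives $E[V^{2p}]=z_0z_{-1}\cdots z_{1-p}<\infty$. In particular $E[V^4]\le17$.

Weighting the law of $(Y_1,\dots,Y_J)$ by $(z_J/z_0)e^{2(Y_1+\dots+Y_J)}$ gives the law of $(Y_0,\dots,Y_{J-1})$. Letting $J\to\infty$, dominated convergence shows that for bounded continuous $h$
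$$E[V^2h(V)]=z_0E[h(e^{Y_0}V)]=E[h(V)]+\int E[h(e^tV)]\,\mu(dt).\tag{B.2}$$
Define
$$Q(x)=E[\sin(xV)].$$
This function is odd, has bounded derivatives of all orders and satisfies $Q'(0)=E[V]\ge1$. Identity (B.2) with $h(v)=\sin(xv)$ is equation (3.1).

It remains to prove (B.1). Let $Y_j'$ be an independent copy of $Y_j$. Keeping only the event that exactly one of the two vanishes, we find
$$1-|E[e^{iyY_j}]|^2=E[1-\cos y(Y_j-Y_j')]\ge\frac12\int(1-\cos yt)e^{-2jt}\mu(dt).$$
Since $\sum_{j\ge1}e^{-2jt}=1/(e^{2t}-1)$, the function $\Phi(y)=E[V^{iy}]$ satisfies
$$|\Phi(y)|\le\exp\Big(-\sum_l\int_0^\tau(1-\cos yt)e^{-\lambda_lt}\frac{dt}t\Big)\le e^{1/\tau}\prod_l\frac{\lambda_l}{|\lambda_l+iy|}.\tag{B.3}$$
Here we used that the $l$th integral, taken over $(0,\infty)$, equals $\frac12\log(1+y^2/\lambda_l^2)$, and that its part over $(\tau,\infty)$ is at most $2/(\tau\lambda_l)$.

By Fourier inversion $V$ has the continuous density
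$$p(v)=\frac1{2\pi}\int\Phi(y)v^{-1-iy}\,dy\qquad(v>0),$$
which vanishes for $v\le1$. Let $j\le3$ and $k\le N$. Differentiating $v^jp(v)$ a total of $k+4$ times produces the factors $j-l-iy$, $1\le l\le k+4$, under the integral. We have $|j-l-iy|\le|\lambda_{l+2}+iy|$, and the product of the first two factors in (B.3) is integrable. This justifies the differentiation and gives
$$\Big|\frac{d^{k+4}}{dv^{k+4}}\big(v^jp(v)\big)\Big|\le C\lambda_3\cdots\lambda_{k+6}\,v^{j-k-5}\le CU^kM_k\,v^{-2}\qquad(v\ge1).$$
Taking Fourier transforms, we get $|x|^{k+4}|E[V^je^{ixV}]|\le CU^kM_k$. This is (B.1) for $|x|\ge1$. For $|x|\le1$ use $|Q^{(j)}|\le E[V^4]\le17$. □

**Proof of Lemma B.4.** By (3.1) the function $g=Q''$ satisfies
$$g''(x)+g(x)+\int e^{2t}g(e^tx)\,\mu(dt)=0.\tag{B.4}$$
Let $h(z)=(1+\cos(z/\sqrt3))/(2\pi\sqrt3)$ for $|z|\le\pi\sqrt3$, and $h=0$ elsewhere. Its derivative is Lipschitz, so $h''*g=h*g''$. For $\zeta\in[0,1]$,
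$$h(z)+3\zeta^2h''(z)=\frac{1+(1-\zeta^2)\cos(z/\sqrt3)}{2\pi\sqrt3},\qquad|z|<\pi\sqrt3,\tag{B.5}$$
is a probability density supported in $[-6,6]$.

Let $\xi$ be uniform on $[0,\omega]$, where $\omega=1+\int e^t\mu(dt)$. Put $t(\xi)=0$ for $\xi\le1$, and otherwise define $t(\xi)$ by $1+\int_0^{t(\xi)}e^t\mu(dt)=\xi$. Let $S=e^{-t(\xi)}$ and $\zeta=(1-\xi)_+$. Given $\xi$, let $Z$ have the density (B.5). Since $\int_0^13\zeta^2d\xi=1$, the law $G_0$ of $(Z,S)$ satisfies
$$\omega\,(G_0\star g)=(h+h'')*g+h*\int e^{2t}g(e^t\,\cdot)\,\mu(dt),$$
which vanishes by (B.4).

Both $S$ and $\zeta$ are Lipschitz in $\xi$, because the density of $\mu$ is bounded below. To represent $Z$, let $\eta$ be the sum of three further independent uniform variables on $[0,1]$. Let $F_3$ be its distribution function and $W=2\pi F_3(\eta)-\pi$. Then $W$ is uniform on $[-\pi,\pi]$. Since $F_3$ is cubic near the ends of its support, $|dW/d\eta|\le C(\pi-|W|)^{2/3}$.

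We may take $Z=\sqrt3\,y$, where $y\in[-\pi,\pi]$ solves
$$y+(1-\zeta^2)\sin y=W.$$
Put $d=\pi-|y|$. The derivative of the left side in $y$ is
$$\zeta^2+(1-\zeta^2)(1-\cos d)\ge c(d^2+\zeta^2).$$
Its derivative in $\zeta$ is at most $2\zeta d\le d^2+\zeta^2$ in modulus. Further,
$$\pi-|W|=d-(1-\zeta^2)\sin d\le(d^2+\zeta^2)^{3/2},$$
so that $|dW/d\eta|\le C(d^2+\zeta^2)$. By implicit differentiation the continuous function $y(\zeta,\eta)$ has bounded partial derivatives on $(0,1)\times(0,3)$. It is therefore Lipschitz. □

**Proof of Lemma B.5.** Consider a homogeneous chain with kernel $P$, stationary distribution function $\Pi$ and an arbitrary initial law. By (2.1), the function $\Psi=\sum_{l\ge0}P^l(I\{\cdot\le t\}-\Pi(t))$ is bounded by $1/(1-\beta)$. It satisfies $\Psi-P\Psi=I\{\cdot\le t\}-\Pi(t)$. So the partial sums of $I\{X_j\le t\}-\Pi(t)$ differ by a bounded amount from a martingale with bounded increments.

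Apply Azuma's inequality with a union bound over $k\le n$ and over the quantiles $\Pi^{-1}(l/n)$, $0<l<n$. By monotonicity in $t$, with probability at least $1-C/n$,
$$\max_{k\le n}\sup_t\Big|\sum_{j=1}^k\big(I\{X_j\le t\}-\Pi(t)\big)\Big|\le C\sqrt{n\log n}.$$
This settles the null hypothesis. Under an alternative, apply the bound on both sides of the change. With $\eta=\|\Pi-\tilde\Pi\|_\infty$ we obtain, with probability tending uniformly to one,
$$T_n\ge c\sqrt n\,\eta-C\sqrt{\log n}.\tag{B.6}$$

The stationary densities $\pi$ and $\tilde\pi$ have derivatives bounded by $e^2L$ and bounded second moments. Taylor's formula gives $\|\pi-\tilde\pi\|_\infty\le C\sqrt\eta$. By Chebyshev's inequality,
$$\|\pi-\tilde\pi\|_1\le C\inf_{x>0}\big(x\sqrt\eta+x^{-2}\big)\le C\eta^{1/3}.$$

Let $G$ and $\tilde G$ be the laws of $(m(X),\sigma(X))$ under $\pi$ and $\tilde\pi$. Then $G\star f=\pi$, $\tilde G\star\tilde f=\tilde\pi$ and $\|G\star\tilde f-\tilde G\star\tilde f\|_1\le\|\pi-\tilde\pi\|_1$. Hence
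$$\delta(F,\tilde F)\le2\|\pi-\tilde\pi\|_1\le C\eta^{1/3}.$$
Thus $\delta(F,\tilde F)\ge n^{-1/10}$ implies $\eta\ge cn^{-3/10}$, and (B.6) completes the proof. □

**Proof of Lemma B.6.** Let $h_U$ be the probability density proportional to $(\sin(Ut/4)/t)^4$. It is symmetric, has variance $CU^{-2}$, and its Fourier transform vanishes outside $[-U,U]$. The function $D=F-\tilde F$ satisfies $|D''|\le2L$, so $\|D-D*h_U\|_\infty\le CU^{-2}$.

Both laws are standardized, so $|\gamma(u)|\le u^2$ and hence $|\gamma(u)/u|\le|\gamma(u)|^{1/2}$. Fourier inversion gives
$$\|D*h_U\|_\infty\le\frac1{2\pi}\int_{-U}^U\Big|\frac{\gamma(u)}u\Big|\,du\le\sqrt A\,U^{-2}.\qquad\square$$

**Proof of Lemma B.7.** The argument is that of Bang (1953). By (D), $|\gamma^{(k)}|\le2L^kM_k$. Put
$$b_k(u)=\frac{|\gamma^{(k)}(u)|}{2(eL)^kM_k}\le e^{-k},\qquad b=\max(b_0,\dots,b_{J-1},e^{-J}),\qquad\ell=-\log b .$$
Then $\ell$ is Lipschitz with values in $[0,J]$, and $\ell(0)=J$.

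At almost every $u$, the derivative $b'$ is zero or equals $b_k'$ for some $k<J$ with $b_k=b$. In the latter case $k\le\ell$ and
$$|b_k'|\le eLr_{k+1}b_{k+1}\le eLr_{k+1}b,$$
where for $k+1=J$ we use $b_J\le e^{-J}\le b$. Thus $|\ell'|\le eL\,r_{\lfloor\ell\rfloor+1}$ almost everywhere.

It follows that $u\mapsto\int_0^{\ell(u)}ds/r_{\lfloor s\rfloor+1}$ has Lipschitz constant $eL$. Its value at zero is $\Sigma(J)$, so it is at least $\Sigma(l)$ in the stated range. There $\ell(u)\ge l$, and $|\gamma(u)|\le2b(u)\le2e^{-l}$. □
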